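# The Guiding Term Can Erase the Gradient: A Doubly Exponential Lower Bound for Hypergradient Methods in Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for bi-level reinforcement learning (RL) add to the leader's policy gradient a guiding term, which anticipates the response of an entropy-regularized follower. Recent work has made this sum cheaper to estimate. We ask how much better estimation can achieve. We construct Markov games with $S$ states, identical rewards, and a uniform initial distribution in which the guiding term cancels the policy gradient to order $e^{\Omega(1/\beta)}$, where $\beta$ is the regularization strength. Any method that relies only on estimates of the objective and its hypergradient then needs either $S^{\exp(\Omega(1/\beta))}$ estimates or noise as small as the reciprocal of that number. Otherwise it can lose almost the entire return. For a fixed discount factor, an upper bound of the same form holds in all general-sum games. In contrast, the baseline that omits the guiding term solves our games in one step, and it is near-optimal in every identical-interest game with uniform initial distribution when $\beta$ is small.

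## 1 Introduction

In bi-level RL, a leader selects a policy $f$, and a follower answers by solving the entropy-regularized Markov decision process (MDP) that $f$ induces:

$$
\begin{aligned}
&\max_{f}\ J(f):=J_L(f,g^f) &&\text{(Leader)}\\
&\ \text{s.t. } g^f=\operatorname*{argmax}_g J_F(f,g). &&\text{(Follower)}
\end{aligned}
$$

Kudo et al. (2026) write the hypergradient $\nabla J$ of a 2-player Markov game (MG) as a partial derivative plus a *guiding term*. Their method, BC-HG, estimates both parts from interaction samples and ascends along the sum. In their experiments it tolerates weak regularization and high-dimensional leader parameters. It also outperforms Naive-PGD, the baseline that uses only the partial derivative.

We study the limit of this approach. Suppose that the estimation problem were solved, so that every leader update could use an unbiased hypergradient with negligible variance. In a single-agent MDP with a uniform initial distribution, such gradients yield a near-optimal policy in polynomial time (Agarwal et al. 2021). One might expect the same when the follower shares the leader's reward, because the two players then face a single MDP.

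We show that this expectation fails, and that the guiding term is the cause. Let $H$ be the effective horizon, so that $0\le J\le H$. Our results are as follows.

1. There are identical-interest games in which every hypergradient method with budget at most $S^{\exp(cH/\beta)}$ loses a constant fraction of $H$. For long horizons and small $c$, the fraction approaches one (Theorem 1).
2. For a fixed horizon, budget $S^{\exp(O(1/\beta))}$ suffices in every two-action game. The doubly exponential dependence on $1/\beta$ is therefore the true one (Theorem 2).
3. In identical-interest games with uniform initial distribution, Naive-PGD needs a number of steps independent of $S$, at inverse-polynomial accuracy (Theorem 3).

For $\beta$ of order $1/\log S$, the true gradient is thus exponentially less useful than the partial derivative that it was meant to correct.

## 2 Preliminaries

**2-Player Markov Game.** We use the model of Kudo et al. (2026). The state space $\mathcal S$ and the action spaces $\mathcal A$ (leader) and $\mathcal B$ (follower) are finite, with $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. The transition kernel is $p$, and the initial distribution is $\rho_0$. The rewards $r_L,r_F$ lie in $[0,1]$, and $H:=1/(1-\max\{\gamma_L,\gamma_F\})$.

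The leader chooses $f$ from the set $\Pi$ of stationary policies. The follower sees the state $s$ and the leader's action $a$, and plays

$$
g^f(b\mid s,a)=\exp\big((Q_F(s,a,b)-V_F(s,a))/\beta\big),
$$

where

$$
Q_F(s,a,b)=r_F(s,a,b)+\gamma_F\,\mathbb E_{s'\sim p,\,a'\sim f}V_F(s',a'),\qquad V_F(s,a)=\beta\log\sum_b e^{Q_F(s,a,b)/\beta}.
$$

The objective $J(f)$ is the leader's discounted return under $(f,g^f)$, with no entropy bonus. The *loss* of $f$ is $\max_\Pi J-J(f)$. We call the game a *team game* if $r_L=r_F$, $\gamma_L=\gamma_F=\gamma$, and $\rho_0$ is uniform.

**Hypergradient and Partial Derivative.** Gradients are taken in the entries $f(a\mid s)$ and projected onto the tangent space of $\Pi$. Gradients for other parameterizations follow by the chain rule.

Under $(f,g^f)$, let $Q_L(s,a)$ be the leader's expected return after $(s,a)$, and let $d(s)=\sum_t\gamma_L^t\Pr(s_t=s)\ge\rho_0(s)$. The partial derivative, which holds the follower fixed, is

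$$
\partial J(f)(s,a)=d(s)\Big(Q_L(s,a)-\frac1A\sum_{a'}Q_L(s,a')\Big). \tag{1}
$$

The guiding term is $\nabla J-\partial J$. Naive-PGD is the iteration $f\leftarrow\mathrm{Proj}_\Pi\big(f+\eta\,\widehat{\partial J}(f)\big)$.

**Hypergradient Methods.** An estimate has *accuracy* $\tau$ if, given the past, each coordinate has root-mean-square error at most $\tau$.

A *hypergradient method with budget $n$* is any randomized adaptive procedure of the following form. It queries at most $n$ policies, receives for each an estimate of $(J,\nabla J)$ with accuracy $1/n$, and outputs a policy. Its computation is unrestricted, so it may use momentum, restarts, or global search.

The *Gaussian estimator* adds independent $\mathcal N(0,n^{-2})$ noise to each coordinate of $(J,\nabla J)$.

## 3 Related Works

**Hypergradients in Bi-Level RL.** Thoma et al. (2024) and Yang, Gao, and Yuan (2025) prove convergence to stationary points. Zeng et al. (2026) and Saxena, Gaur, and Aggarwal (2026) give further sample complexity bounds for that goal. Kusaka et al. (2026) observe experimentally that local optima can trap even a hypergradient computed from the true model. Our lower bound is consistent with the stationarity guarantees, because the uniform policy is exactly stationary in our games. It rules out an efficient global guarantee based on estimation accuracy alone.

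**Lower Bounds.** Recent lower bounds for stochastic bilevel optimization concern stationarity with first-order access to the two levels (Gu, Wu, and Yang 2026; Wu et al. 2026). Optimal commitment can be NP-hard when interests conflict (Letchford et al. 2012; Milec et al. 2021), whereas our games are trivial once the model is known. Li et al. (2023) prove exponential running time for one algorithm, softmax policy gradient. Our bound covers all hypergradient methods. We know of no earlier result in which the partial derivative suffices while no efficient use of hypergradient estimates does.

**Techniques.** Boltzmann-weighted averages of action values are known to behave badly in dynamic programming (Asadi and Littman 2017). Hiding a direction by concentration is standard (Singer and Vondrák 2015). So is deriving hardness from vanishing low-order terms (Diakonikolas, Kane, and Stewart 2017; Ben Arous, Gheissari, and Jagannath 2021). Our new step is to obtain the vanishing from a cooperative follower, which allows only positive mixtures of one fixed function.

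Theorem 2 adapts the interpolation method of Barvinok (2016). Trefethen (2020) describes the corresponding loss of precision in analytic continuation. Theorem 3 follows the analysis of approximate policy iteration (Bertsekas and Tsitsiklis 1996; Bhandari and Russo 2021).

## 4 Proposed Construction and Bounds

### 4.1 Cancellation by the Guiding Term

Let $\sigma(x)=1/(1+e^{-x})$ and $h(x)=x\sigma(x)$. Suppose that a cooperative follower chooses between two actions worth $0$ and $\beta x$. The leader then receives $\beta h(x)$, and

$$
h'(x)=\underbrace{\sigma(x)}_{\text{partial derivative}}+\underbrace{x\,\sigma(x)\sigma(-x)}_{\text{guiding term}}.
$$

This is negative for $x\le-2$: improving a poor option hurts, because the follower then picks it more often. The slope does not shrink with $\beta$. The next lemma arranges many such choices so that positive and negative slopes cancel to very high order.

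**Lemma 1 (Flat mixture).** *Let $R$ exceed an absolute constant. Put $K=\lfloor e^{R/20}\rfloor$ and $M=\lceil 6Re^R\rceil$, and let $L_1,\dots,L_M$ be the midpoints of $M$ equal cells of $[-3R,3R]$. For every $\alpha\in[0,e^{-R}]$, there is a probability vector $w$ with $w_j\ge e^{-3R}/26$ such that*

$$
\Phi(u):=\alpha u+\sum_{j=1}^M w_j\,h(u-L_j)
$$

*satisfies $|\Phi(u)|\le3|u|^{K+1}$ and $|\Phi'(u)|\le3|u|^K$ for $|u|\le1$.*

All proofs are in Appendix A. The idea behind Lemma 1 is that $h(x)e^{-x/2}$ is odd. Thresholds $L$ with the positive density $e^{L/2}$ therefore contribute exactly zero. A truncated version of this density leaves room for signed corrections.

### 4.2 Lower Bound for Team Games

For $\varepsilon\in(0,1/10]$, $\gamma\in[1/2,1)$, and $\beta>0$, define

$$
R:=\frac{\gamma\varepsilon H}{3\beta},\qquad K:=\lfloor e^{R/20}\rfloor,\qquad \Delta:=\gamma^2H\Big(\frac1{2-\gamma}-4\varepsilon\Big). \tag{2}
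$$

**Theorem 1.** *For every $\varepsilon\in(0,1/10]$ there is $R_0(\varepsilon)$ such that, if $R\ge R_0(\varepsilon)$ and $S\ge e^{4R}$, there is a finite family of team games with $S$ states and two actions per player that has the following properties.*

*(a) Run any hypergradient method with budget $n\le S^{K/40}$ on a uniformly random member of the family, using the Gaussian estimator. With probability at least $1-S^{-K/40}$, its output has loss at least $\Delta$.*

*(b) On every member and from every initial policy, one step of Naive-PGD with $\eta=4S$ and accuracy $S^{-2}$ returns an optimal policy with probability at least $1-1/S$.*

The ratio $\Delta/H$ tends to one as $\gamma\to1$ and $\varepsilon\to0$.

**Game Description.** The family is indexed by a hidden vector $z\in\{\pm1\}^N$, where $N=\lceil\sqrt S\rceil$. Everything else may be known to the method. The action spaces are $\mathcal A=\{\pm1\}$ and $\mathcal B=\{\text{enter},\text{leave}\}$. Rewards not listed are zero, and actions not mentioned have no effect.

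- **Two absorbing states.** State $\top$ pays $1$ per step, and state $\bot$ pays $0$.
- **$N$ locks.** At lock $i$, action $a=z_i$ pays $1$ and leads to a uniformly random lock. The other action leads to $\bot$.
- **$M$ gates.** At gate $j$, *enter* leads to $\top$ with probability $\varepsilon$ and otherwise to a uniformly random lock. *Leave* leads to $\top$ with probability $p_j$ and otherwise to $\bot$.
- **$N_0=S-N-M-2$ entry states.** Each leads to gate $j$ with probability $\lambda_j$.

The probabilities $p_j$ and $\lambda_j$ realize the thresholds and weights of Lemma 1. The partial derivative reveals $z_i$ at every lock. The hypergradient, however, is almost zero unless the policy is already correlated with $z$.

### 4.3 Upper Bound for General-Sum Games

**Theorem 2.** *Let $\beta\le H$ and $\varepsilon\in(0,1)$. For an absolute constant $C$, there is a hypergradient method with budget at most*

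$$
(SA)^{\exp(CH^3/\beta)\log^3(2/\varepsilon)}
$$

*whose output has loss at most $\varepsilon H$ with probability at least $0.9$, in every game and for every estimator of the required accuracy.*

This bounds the budget, not the computation. Combining it with Theorem 1 at $\varepsilon=1/24$, where $\Delta\ge H/8$, gives the following.

**Corollary 1.** *Fix $\gamma\in[1/2,1)$. Let $n^\star$ be the least budget that guarantees loss at most $H/10$ with probability $0.9$ in all two-action team games with $S$ states. There are $c_\gamma,C_\gamma>0$ such that, for $\beta\le c_\gamma$ and $S\ge e^{C_\gamma/\beta}$,*

$$
S^{\exp(c_\gamma/\beta)}\le n^\star\le S^{\exp(C_\gamma/\beta)}.
$$

*The same bounds hold for two-action general-sum games. For $\beta=C_\gamma/\log S$, we have $n^\star\ge\exp(S^{\Omega(1)})$.*

In this sense, full cooperation makes the problem no easier for a hypergradient method.

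### 4.4 Omitting or Damping the Guiding Term

The success of Naive-PGD is not special to our family.

**Theorem 3.** *In any team game, let $\varepsilon\in(0,1)$. Run Naive-PGD from any policy for $T=\lceil H\log(2/\varepsilon)\rceil$ steps, with $\eta=4SH/\varepsilon$ and accuracy $\varepsilon/(8SH\sqrt{10SAT})$. With probability at least $0.9$, the last iterate has loss at most $\varepsilon H+2\beta H^2\log|\mathcal B|$.*

Theorem 1 needs some noise, because a nonzero exact hypergradient in its games determines $z$ up to sign. Plain ascent, however, can fail without any noise, and a fixed damping of the guiding term does not repair it.

**Proposition 1.** *Let $\kappa\in(0,1]$, and suppose that $R\ge2/\kappa$ in (2). For all sufficiently large $S$, there is a team game in which the leader has a single binary decision and the following holds. Let $q$ be the probability of the optimal action. Start exact projected ascent along $\partial J+\kappa(\nabla J-\partial J)$ from any $q\le\max\{1/2,\,1-2/(\varepsilon H)\}$, with any positive step sizes. Then $q$ never increases, and every iterate has loss at least $\Delta$.*

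## 5 Conclusion

For a fixed horizon, global optimization from hypergradient estimates requires budget $S^{\exp(\Theta(1/\beta))}$, even when the follower shares the leader's reward. Greater estimation accuracy alone therefore cannot give BC-HG an efficient global guarantee.

The bound does not cover methods that inspect trajectories or use the two parts of the hypergradient separately. BC-HG already computes both parts, and Theorem 3 shows the value of keeping them apart. The results also do not suggest dropping the guiding term when interests conflict. The dependence on the horizon inside the double exponential remains open between $H/\beta$ and $H^3/\beta$.

## Appendix A: Proofs

### A.1 Preliminaries

The letter $C$ denotes absolute constants, and $*$ denotes convolution on $\mathbb R$. Define

$$
m(x)=\frac1{2\pi\cosh(x/2)},\qquad G(u)=\frac u{1-e^{-u}},\qquad \Sigma=\{u\in\mathbb C:|\operatorname{Im}u|\le\pi\}.
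$$

The function $m$ is a probability density, and

$$
\frac{e^{-|x|/2}}{2\pi}\le m(x)\le\frac{e^{-|x|/2}}\pi,\qquad m(x-y)\le e^{|y|/2}m(x). \tag{3}
$$

We have $h'(u)=\sigma(u)+u/(2+2\cosh u)$. If $|\operatorname{Im}u|\le1$, then $|\sigma(u)|\le1$ and $|2+2\cosh u|\ge2+\cosh(\operatorname{Re}u)$. Hence $|h(u)|\le|u|$ and $|h'(u)|\le2$ there.

On $\Sigma$, the function $G$ is holomorphic, and the only singularities of $h'$ are double poles at $\pm i\pi$. Together with the behavior as $\operatorname{Re}u\to\pm\infty$, this gives

$$
|h'(u)|\le\frac C{\min\{1,|u-i\pi|,|u+i\pi|\}^2},\qquad |G(u)|\le C(1+|\operatorname{Re}u|)\,e^{\operatorname{Re}u}\qquad(u\in\Sigma). \tag{4}
$$

For a real measurable $\nu$, let $\|\nu\|=\sup|\nu|/m$. Let $X$ be the Banach space of those $\nu$ with $\|\nu\|<\infty$ and $\int\nu=0$. If $\|\nu\|<\infty$, then $h*\nu$ is holomorphic near the closed unit disc.

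We write $F\equiv\tilde F$ if the Taylor coefficients at $0$ of orders $0,\dots,K$ agree. We call a function *admissible* if it is holomorphic near $\Sigma$ and real on $\mathbb R$.

### A.2 Proof of Lemma 1

We first invert convolution with $h$, and then represent Taylor polynomials by small signed densities.

**Lemma 2.** *We have $h*m=G$. Moreover, let $E$ be admissible with $|E(u)|\le be^{-|\operatorname{Re}u|}$ on $\Sigma$. Then*

$$
\nu(x):=\pi^{-2}\big((m*E)(x)-\operatorname{Re}E(x+i\pi)\big)
$$

*satisfies $\nu\in X$, $\|\nu\|\le2b$, and $h*\nu=E$.*

*Proof.* Write $\mathcal LF(s)=\int F(x)e^{-sx}dx$. Euler's integral gives $\mathcal L\sigma(s)=\pi/\sin\pi s$ for $0<\operatorname{Re}s<1$. Differentiating in $s$, and using $m(x)=\sigma(x)e^{-x/2}/\pi$, we obtain

$$
\mathcal Lh(s)=\frac{\pi^2\cos\pi s}{\sin^2\pi s}\quad(0<\operatorname{Re}s<1),\qquad \mathcal Lm(s)=\frac1{\cos\pi s}\quad(|\operatorname{Re}s|<\tfrac12).
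$$

All three transforms converge absolutely on $\operatorname{Re}s=1/4$, and there $\mathcal Lh\cdot\mathcal Lm=(\mathcal L\sigma)^2$. Fourier uniqueness gives $h*m=\sigma*\sigma$. Integrating the identity $(1-e^{-u})\sigma(x)\sigma(u-x)=\sigma(x)-\sigma(x-u)$ over $x$ gives $\sigma*\sigma=G$.

By (3), $|m*E|\le4bm$ and $|E(\cdot+i\pi)|\le2\pi bm$, so $\|\nu\|\le2b$. Shifting the contour gives $\mathcal L[E(\cdot\pm i\pi)]=e^{\pm i\pi s}\mathcal LE$. Since $\operatorname{Re}E(x+i\pi)$ is the average of $E(x\pm i\pi)$,

$$
\mathcal L\nu(s)=\frac1{\pi^2}\Big(\frac1{\cos\pi s}-\cos\pi s\Big)\mathcal LE(s)=\frac{\sin^2\pi s}{\pi^2\cos\pi s}\,\mathcal LE(s)\qquad(|\operatorname{Re}s|<\tfrac12).
$$

At $s=0$, this gives $\int\nu=0$. On $\operatorname{Re}s=1/4$, it gives $\mathcal L(h*\nu)=\mathcal LE$, so $h*\nu=E$. ∎

**Lemma 3.** *(a) If $F$ is admissible and $|F(u)|\le be^{2|\operatorname{Re}u|}$ on $\Sigma$, there is $\nu\in X$ with $h*\nu\equiv F$ and $\|\nu\|\le CK^6b$.*

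*(b) For each $t\in\mathbb R$, there is $k_t\in X$ with $h*k_t\equiv h'(\cdot-t)$ and $\|k_t\|\le CK^8$. The map $(t,x)\mapsto k_t(x)$ is measurable.*

*Proof.* Let $\vartheta(u)=\tanh(u/4)=(y-1)/(y+1)$, where $y=e^{u/2}$. On $\Sigma$ we have $\operatorname{Re}y\ge0$. Therefore $|\vartheta|\le1$, with equality on the boundary, and

$$
|1-\vartheta^2|=\frac{4|y|}{|1+y|^2}\le\frac{4|y|}{1+|y|^2}\le\min\{2,\,4e^{-|\operatorname{Re}u|/2}\}.
$$

It follows that $|\vartheta'|=|1-\vartheta^2|/4\le1/2$ and $|1-\vartheta^{2K}|\le4Ke^{-|\operatorname{Re}u|/2}$.

(a) Put $E=(1-\vartheta^{2K})^6F$. Then $|E(u)|\le(4K)^6be^{-|\operatorname{Re}u|}$. Also $E\equiv F$, because $\vartheta(0)=0$ and $2K\ge K+1$. Apply Lemma 2.

(b) Let $\omega=\vartheta(t+i\pi)^{2K}$, so that $|\omega|=1$. Put

$$
F_t(u)=\big(1-\bar\omega\,\vartheta(u)^{2K}\big)^2\big(1-\omega\,\vartheta(u)^{2K}\big)^2h'(u-t).
$$

On the convex set $\Sigma$, we have $|1-\bar\omega\,\vartheta(u)^{2K}|\le\min\{2,K|u-t-i\pi|\}$. The other factor satisfies the same bound at $t-i\pi$. The poles are thus removed, $F_t$ is admissible, and (4) gives $|F_t|\le CK^2$. Since $F_t\equiv h'(\cdot-t)$, part (a) applies. Measurability follows from the explicit formula in Lemma 2. ∎

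*Proof of Lemma 1.* Let $m_R=m(\cdot-R)$, and let $[x]$ be the point $L_j$ nearest to $x$. Since $|x-[x]|\le e^{-R}+(|x|-3R)_+$, (3) gives

$$
\int|x-[x]|\,\big(m(x)+m_R(x)\big)\,dx\le Ce^{-R}. \tag{5}
$$

For $\|\mu\|<\infty$, define

$$
\mathcal T\mu=\int\mu(x)\int_x^{[x]}k_t\,dt\,dx\ \in X.
$$

This operator represents the error made by rounding thresholds to the grid. Indeed, $h(u-x)-h(u-[x])=\int_x^{[x]}h'(u-t)\,dt$, so Lemma 3(b) yields

$$
\int\mu(x)\,h(\cdot-[x])\,dx\equiv h*(\mu-\mathcal T\mu). \tag{6}
$$

Taylor coefficients commute with these integrals by Cauchy's formula on $|u|=1$ and Fubini's theorem.

By (5), both $\|\mathcal Tm_R\|$ and the operator norm of $\mathcal T$ on $X$ are at most $CK^8e^{-R}$. This is below $1/2$ for large $R$.

By (4), $|G(u-R)+\alpha u|\le CRe^{-R}e^{2|\operatorname{Re}u|}$ on $\Sigma$. Lemma 3(a) therefore provides $\nu_0\in X$ with

$$
h*\nu_0\equiv G(u-R)+\alpha u,\qquad\|\nu_0\|\le CK^6Re^{-R}.
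$$

Set $\nu=(I-\mathcal T)^{-1}(\mathcal Tm_R-\nu_0)\in X$ and $\mu=m_R+\nu$. For large $R$,

$$
\|\nu\|\le CK^8Re^{-R}\le CRe^{-3R/5}\le\tfrac12e^{-R/2}.
$$

Since $m\le e^{R/2}m_R$, the function $\mu$ is a probability density with $\mu\ge m_R/2$.

Let $w_j$ be the $\mu$-mass of $\{x:[x]=L_j\}$. Each cell has length at least $e^{-R}/2$, and $\mu\ge e^{-2R}/(4\pi)$ on $[-3R,3R]$. Hence $w_j\ge e^{-3R}/26$.

By construction, $\mu-\mathcal T\mu=m_R-\nu_0$. Then (6) and Lemma 2 give

$$
\sum_jw_jh(u-L_j)\equiv G(u-R)-(h*\nu_0)(u)\equiv-\alpha u.
$$

Thus $\Phi\equiv0$. On the complex unit disc, $|\Phi'|\le\alpha+2\le3$, and $\Phi'$ has a zero of order at least $K$ at the origin. The Schwarz lemma gives $|\Phi'(u)|\le3|u|^K$. Integrating from $0$ gives the bound on $\Phi$. ∎

### A.3 Proof of Theorem 1

Throughout, $R_0(\varepsilon)$ is taken sufficiently large. Since $S\ge e^{4R}$, so is $S$.

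**Step 1: The objective.** Let $q=N^{-1}\sum_if(z_i\mid i)$. The average value $v$ of the locks satisfies $v=q(1+\gamma v)$. Hence $v(q)=q/(1-\gamma q)$. Define

$$
v_0=v(\tfrac12)=\frac1{2-\gamma},\qquad c_0=\gamma\big((1-\varepsilon)v_0+\varepsilon H\big),\qquad u=\frac{\gamma(1-\varepsilon)(v-v_0)}\beta,
$$

$$
W=M+\gamma N_0,\qquad \alpha=\frac N{\gamma(1-\varepsilon)W}.
$$

We have $N_0\ge1$ and $S\ge W\ge\gamma(S-N-2)\ge\gamma(1-\varepsilon)S$. Consequently, $\alpha\le10/\sqrt S\le e^{-R}$. Take $w$ from Lemma 1, and set

$$
p_j=\frac{c_0+\beta L_j}{\gamma H},\qquad\lambda_j=\frac{Ww_j-1}{\gamma N_0}.
$$

Since $|\beta L_j|\le\gamma\varepsilon H$ and $v_0\le H/2$, we have $p_j\in[0,1]$. Since $Ww_j\ge1$, the $\lambda_j$ are nonnegative, and they sum to one. Neither $p_j$ nor $\lambda_j$ depends on $z$.

At gate $j$, entering is worth $c_0+\beta u$ to the leader, and leaving is worth $c_0+\beta L_j$. After the gate, the follower's actions have no effect, so both choices carry the same future entropy bonus. The follower therefore enters with probability $\sigma(u-L_j)$, and the gate is worth $c_0+\beta L_j+\beta h(u-L_j)$.

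In the sum over initial states, gate $j$ has total weight $1+\gamma N_0\lambda_j=Ww_j$. Hence

$$
J(f)=\frac1S\Big(H+Nv+W\sum_jw_j\big(c_0+\beta L_j+\beta h(u-L_j)\big)\Big)=J_0+\frac{\beta W}S\,\Phi(u), \tag{7}
$$

where $J_0$ depends on neither $f$ nor $z$.

**Step 2: The optimum.** The largest value of $u$ is attained at $q=1$. It equals

$$
u_1=\frac{\gamma(1-\varepsilon)H}{(2-\gamma)\beta}\ge3R.
$$

We have $h(x)\le h(x')$ whenever $x\le x'$ and $x'\ge0$. Thus $q=1$ is optimal. Moreover, $h(x)\ge x-1$ gives $\Phi(u_1)\ge u_1-4R$. Therefore,

$$
\max J-J_0\ge\gamma^2H(1-\varepsilon)\Big(\frac{1-\varepsilon}{2-\gamma}-\frac{4\varepsilon}3\Big)\ge\gamma^2H\Big(\frac1{2-\gamma}-\frac{10\varepsilon}3\Big)\ge\Delta+\frac\varepsilon3. \tag{8}
$$

**Step 3: Typical queries.** Call $f$ *typical* for $z$ if $|q-1/2|\le N^{-1/4}$. For a fixed $f$ and a uniform $z$, the variables $f(z_i\mid i)$ are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, $f$ is atypical with probability at most $2e^{-2\sqrt N}$.

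Let $f$ be typical. Since $v'\le16$ on $[0,3/4]$, we have $\beta|u|\le16S^{-1/8}$. Since $\gamma H\ge1$, we also have $1/\beta\le3R/\varepsilon\le(\log S)/\varepsilon$. Hence $|u|\le S^{-1/10}$. Using (7), Lemma 1, and $\|\nabla q\|_2\le N^{-1/2}$, we obtain

$$
|J(f)-J_0|+\|\nabla J(f)\|_2\le48\big(S^{-1/8}+S^{-1/4}\big)|u|^K\le S^{-K/10}. \tag{9}
$$

**Step 4: Coupling.** Consider a null run of the method, in which every answer is $(J_0,0)$ plus the Gaussian noise. Its queries and its output are independent of $z$. They are therefore all typical, except with probability $2(n+1)e^{-2\sqrt N}$.

Given $z$, couple the real run to the null run. Use the same internal randomness, and couple the answers maximally for as long as the runs agree. At a typical query, (9) bounds the total variation distance between the two answers by $nS^{-K/10}/2$. Hence the runs coincide and have a typical output, except with probability at most

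$$
2(n+1)e^{-2S^{1/4}}+\tfrac12n^2S^{-K/10}\le S^{-K/40}.
$$

Here we used $n\le S^{K/40}$ and $K\le S^{1/80}$. By (8) and (9), a typical output has loss at least $\Delta$. This proves (a).

**Step 5: Naive-PGD.** At lock $i$, we have $Q_L(i,z_i)-Q_L(i,-z_i)=1+\gamma v\ge1$ and $d(i)\ge1/S$. By Chebyshev's inequality, all $2N$ lock coordinates have error at most $1/(4S)$, except with probability $32N/S^2\le1/S$. On this event, the estimated coordinate of $z_i$ exceeds that of $-z_i$ by at least $1/(2S)$.

The projected step adds $\eta/2$ times this difference to $f(z_i\mid i)$ and clips the result to $[0,1]$. With $\eta=4S$, it gives $q=1$. This proves (b). ∎

### A.4 Proof of Theorem 2

Put $r_0=\beta/(40H^3)$, and write $|\zeta|_1=\max_s\sum_a|\zeta(a\mid s)|$.

**Lemma 4.** *For each $f\in\Pi$, the function $\zeta\mapsto J(f+\zeta)$ extends holomorphically to the complex ball $|\zeta|_1<r_0$, with modulus at most $3H$.*

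*Proof.* Let $t=1/(20H)\ge r_0$ and $g=g^f$. Let $V=V_F-\beta\log|\mathcal B|/(1-\gamma_F)$, evaluated at $f$. Then $V\in[0,H]$, and $V$ solves the soft Bellman equation with the sum over $b$ replaced by an average.

For $\delta\in\mathbb C^{\mathcal S}$ with $\|\delta\|_\infty\le\beta t$, define

$$
x(s,a,b)=\frac{\gamma_F}\beta\sum_{s'}p(s'\mid s,a,b)\,\delta(s'),\qquad Z=\sum_bg\,e^x,\qquad g_\delta=\frac{g\,e^x}Z.
$$

Then $|Z-1|\le e^t-1$ and $\sum_b|g_\delta|\le e^t/(2-e^t)\le1+3t$. The soft Bellman equation for the change $\delta$ in the follower's state values is $\delta=\Psi(\delta)$, where

$$
\Psi(\delta)(s)=\sum_a\zeta(a\mid s)V(s,a)+\beta\sum_a(f+\zeta)(a\mid s)\log Z(s,a).
$$

The derivative of $\Psi$ has operator norm at most

$$
(1-1/H)(1+r_0)(1+3t)\le1-1/(2H).
$$

Also $\|\Psi(0)\|_\infty\le r_0H=\beta t/(2H)$. Thus $\Psi$ is a contraction of the ball $\|\delta\|_\infty\le\beta t$ into itself. Its iterates from $0$ converge uniformly in $\zeta$, so the fixed point is holomorphic in $\zeta$. If $f+\zeta\in\Pi$, the fixed point is real and $g_\delta=g^{f+\zeta}$.

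Finally, $\gamma_L$ times the complex state transition matrix of $(f+\zeta,g_\delta)$ also has norm at most $1-1/(2H)$. The Neumann series for the leader's return therefore converges uniformly, with modulus at most $2H(1+5t)\le3H$. ∎

**Step 1: Extrapolation.** Let $f_0$ be the uniform policy, and put $\varphi_f(y)=J(f_0+y(f-f_0))$. Lemma 4 extends $\varphi_f$ to discs of radius $r_0/2$ around the points of $[0,1]$. Overlapping extensions agree on a real interval. They therefore define a single holomorphic function, bounded by $3H$.

Write $\varphi_f(y)=\sum_jP_j(f)y^j$ near $0$. Each $P_j$ is a homogeneous polynomial of degree $j$ in $f-f_0$, and $|P_j|\le3H(2/r_0)^j$ on $\Pi$.

Let $a_0=r_0/4$ and

$$
\psi(w)=-a_0\log\big(1-(1-e^{-1-1/a_0})w\big).
$$

On the closed unit disc, $\operatorname{Re}\psi\in[-a_0,1+a_0]$ and $|\operatorname{Im}\psi|\le\pi a_0/2$. Hence $\psi$ stays within distance less than $r_0/2$ of $[0,1]$, and $|\psi|\le2$. Moreover, $\psi(0)=0$, and $\psi(w_*)=1$ for some $w_*\in(0,1-e^{-1/a_0}/2]$.

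The Taylor coefficients of $\varphi_f\circ\psi$ are bounded by $3H$. Evaluate its series at $w_*$, truncated at degree

$$
k=\big\lceil2e^{1/a_0}\big(1/a_0+\log(24/\varepsilon)\big)\big\rceil.
$$

The tail is at most $3Hw_*^k/(1-w_*)\le\varepsilon H/4$. Thus

$$
\Big|J(f)-\sum_{j\le k}\Lambda_jP_j(f)\Big|\le\frac{\varepsilon H}4\qquad(f\in\Pi), \tag{10}
$$

where $\Lambda_j$ is the degree-$k$ Taylor polynomial of $\psi^j$ evaluated at $w_*$. These numbers are known to the method, and $|\Lambda_j|\le(k+1)2^k$.

**Step 2: Interpolation.** The polynomials of degree at most $k$, restricted to $\Pi$, form a space of dimension $D\le(SA+1)^k$. Choose $f_1,\dots,f_D\in\Pi$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the associated Lagrange polynomials satisfy $|\ell_i|\le1$ on $\Pi$.

Set $y=(SA)^{-k^2}$, and use the budget $n=y^{-(k+1)}\ge D$. Query the policies $f_0+y(f_i-f_0)$, obtain value estimates $\hat J_i$, and put $\hat P=\sum_i\hat J_i\ell_i$.

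By Markov's inequality, the absolute estimation errors sum to at most $10D/n$ with probability at least $0.9$. The Taylor remainder at each query is at most $6H(2y/r_0)^{k+1}$. On this event,

$$
\sup_\Pi\Big|\hat P-\sum_{j\le k}y^jP_j\Big|\le16HD(2y/r_0)^{k+1}. \tag{11}
$$

A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has coefficients bounded by $(4k)^k/k!\le(4e)^k$. This follows from Lagrange interpolation at the points $i/k$.

Define $\hat P_j(f)$ as $y^{-j}$ times the coefficient of $x^j$ in $\hat P(f_0+x(f-f_0))$. By homogeneity and (11),

$$
\sum_{j\le k}|\Lambda_j|\,|\hat P_j(f)-P_j(f)|\le16HD\,(k+1)^2(8e)^k(2/r_0)^{k+1}\,y\le\frac{\varepsilon H}4.
$$

The last inequality holds because $y=(SA)^{-k^2}$ and $k\ge\max\{2/r_0,\log(1/\varepsilon),e^{160}\}$.

By (10), the polynomial $\sum_j\Lambda_j\hat P_j$ is within $\varepsilon H/2$ of $J$ on all of $\Pi$. Its maximizer has loss at most $\varepsilon H$. Since $1/a_0=160H^3/\beta$, the budget $(SA)^{k^2(k+1)}$ has the stated form. ∎

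### A.5 Proof of Theorem 3

By Chebyshev's inequality, all $SAT$ estimated coordinates have error at most $\tau'=\varepsilon/(8SH)$ with probability at least $0.9$. Assume this event.

In each state, $f_{k+1}$ maximizes $\langle x,\widehat{\partial J}\rangle-\|x-f_k\|_2^2/(2\eta)$ over the simplex, whose squared diameter is $2$. By (1) and $d(s)\ge1/S$,

$$
\sum_af_{k+1}(a\mid s)Q_L(s,a)\ge\max_aQ_L(s,a)-\xi,\qquad \xi:=S\Big(\frac1\eta+2\tau'\Big)=\frac\varepsilon{2H},
$$

where $Q_L$ is evaluated at $(f_k,g^{f_k})$. In particular, the advantage of $f_{k+1}$ is at least $-\xi$ in every state. By the performance difference identity, the return of $(f_{k+1},g^{f_k})$ from $s$ is at least $\max_aQ_L(s,a)-\xi H$.

Let $U_k(s)=\sum_af_k(a\mid s)V_F(s,a)$ be the follower's optimal soft value under $f_k$. The total entropy bonus of any policy lies in $[0,\Gamma]$, where $\Gamma=\beta H\log|\mathcal B|$. Since the rewards coincide and the follower could keep playing $g^{f_k}$,

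$$
U_{k+1}(s)\ge\max_aQ_L(s,a)-\xi H\ge\max_aV_F(s,a)-\Gamma-\xi H\ge(\mathsf TU_k)(s)-\Gamma-\xi H.
$$

Here $V_F$ is evaluated at $f_k$, and $\mathsf T$ is the unregularized Bellman optimality operator over joint actions.

Let $V^\star$ be the fixed point of $\mathsf T$. Induction gives $V^\star-U_T\le\gamma^TH+H(\Gamma+\xi H)$. Also $\max J\le\mathbb E_{\rho_0}V^\star$ and $J(f_T)\ge\mathbb E_{\rho_0}U_T-\Gamma$. The loss is therefore at most

$$
\gamma^TH+\xi H^2+(H+1)\Gamma\le\varepsilon H+2\beta H^2\log|\mathcal B|.\qquad∎
$$

### A.6 Proof of Proposition 1

Use the game of Section 4.2 with $N=M=1$, $L_1=3R$, and $w_1=1$. Equations (7) and (8) do not use flatness, so they remain valid for large $S$. Now $\alpha=O(1/S)$.

On the stated interval of $q$, either $v\le v_0$ or $v\le1/(1-q)\le\varepsilon H/2$. Hence $u\le3R/2$. The variable $x=u-3R$ thus ranges over a compact subset of $(-\infty,-2/\kappa]$ that does not depend on $S$.

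The update direction in $q$ is a positive multiple of

$$
\alpha+\sigma(x)\big(1+\kappa x\,\sigma(-x)\big)\le\alpha+\sigma(x)\big(1-2\sigma(2)\big)\le\alpha-\tfrac34\sigma(x).
$$

For large $S$, this is negative on the whole interval, so $q$ never increases. Likewise, $\Phi(u)=\alpha u+h(x)<0$ on the interval for large $S$. Every iterate therefore has $J\le J_0$, and (8) completes the proof. ∎
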